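# Counting the Optimal Hyperplanes of the Conditional Geometric Score Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the number of solutions of the conditional geometric score model of Gotoh and Takeda, for $\ell$ data points in a fixed dimension $n\ge2$. Solutions are counted by their normal vectors. As the confidence level $\beta$ moves through the nonconvex range, the globally optimal normal can take $\Omega(\ell^n)$ values. This order is tight in the plane, and it is tight in every fixed dimension after averaging over the class prior. A variant of the example shows that the path of the $\nu$-support vector classification has worst-case complexity $\Theta(\ell^2)$ for planar data in general position.

The number of local optima of positive value, averaged over $\beta$ and the prior, is $\Theta(\ell^{n-1})$ for the worst data. At any prescribed $\beta$, however, it can exceed $\ell^{n-1}e^{c\sqrt{\log\ell}}$. In the plane, its worst-case value is $\ell^{1+o(1)}$ if and only if the halving-line conjecture of Erdős, Lovász, Simmons and Straus holds.

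**MSC 2020:** 68T10, 90C26, 90C31, 52C30

**Keywords:** classification model, conditional value-at-risk, solution path, local optimum, $k$-set, lower bound

## 1 Introduction

Let $(x^i,y^i)\in\mathbb R^n\times\{\pm1\}$, $i\in I=\{1,\dots,\ell\}$, be training data with probabilities $p_i$, where $n\ge 2$. Gotoh and Takeda [7] choose a discriminant hyperplane $\langle w,x\rangle+b=0$ by solving the *conditional geometric score* (CGS) problem

$$
(\mathrm Q(\beta))\quad\left|\ \begin{array}{ll}
\underset{w,b,z,\alpha}{\text{minimize}} & \displaystyle\alpha+\frac1{1-\beta}\sum_{i\in I}p_iz_i\\
\text{subject to} & z_i+y^i(\langle w,x^i\rangle+b)+\alpha\ge0,\quad z_i\ge0,\quad i\in I,\\
&\|w\|=1 .
\end{array}\right.
$$

With $p_i=1/\ell$, this is also the extended $\nu$-SVM of Pérez-Cruz et al. [10]. When its optimal value is negative, it gives the same hyperplane as the convex $\nu$-support vector classification ($\nu$-SVC) with $\nu=1-\beta$ [7, Theorem 4.3]. When the optimal value is positive, the problem is nonconvex. For that case, [7] computes one local optimum and tunes $\beta$ by trying several values.

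Two improvements suggest themselves. One could list all local optima and select the best, and one could trace the optimal hyperplane for all $\beta$. This paper asks how long the two lists can be.

For the convex SVM, Hastie et al. [8] observed paths of about linear length. Gärtner, Jaggi and Maria [6] constructed paths of length $\Omega(2^n)$ with $\ell$ about $2n$, which leaves open the growth in $\ell$ when $n$ is fixed. Bern and Eppstein [2] related reduced convex hulls, which underlie both the convex and the nonconvex model [13], to zonotopes and $k$-sets. That relation concerns the faces of a polytope. It does not say how many of the faces can be optimal.

Let the classes $I^\pm$ have sizes $\ell_\pm\ge1$. For a *class prior* $\pi\in(0,1)$, we put

$$p_i=\pi/\ell_+\quad(i\in I^+),\qquad p_i=(1-\pi)/\ell_-\quad(i\in I^-).$$

The two choices used in [7] are $\pi=\ell_+/\ell$, which we call *equal weights*, and $\pi=1/2$. They coincide in all our examples, because these have $\ell_+=\ell_-$. For fixed $n$, we prove the following.

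i) There are data on which $\Omega(\ell^n)$ different normals are each the unique global optimum, of positive value, on an interval of $\beta$. The same data work for every $\pi\in[1/3,2/3]$ (Theorem 4.1).

ii) For all data, the number of normals that are locally optimal with positive value for some $\beta$ is $O(\ell^n)$ on average over $\pi$. For equal weights it is $O(\ell^2)$ if $n=2$ and $O(\ell^{n+1/3})$ if $n=3,4$. It is at most $\ell^{n+o(1)}$ for every $n$ if the $k$-set conjecture holds (Theorems 3.2 and 3.3).

iii) The number of local optima of positive value, averaged over $(\beta,\pi)$, is $\Theta(\ell^{n-1})$ for the worst data (Theorem 3.2 and Proposition 5.2).

iv) For equal weights and any prescribed $\beta\in(0,1)$, that number can exceed $\ell^{n-1}e^{c\sqrt{\log\ell}}$. In the plane, an upper bound $\ell^{1+o(1)}$ is equivalent to the halving-line conjecture (Corollaries 5.5 and 5.6).

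The proof of i) adapts the deformed product idea with which Rörig, Witte and Ziegler [11] obtained zonotopes with large planar sections. That idea accounts for a factor $\ell^{n-1}$. We realize it with equally weighted points of one class, and use the other class to gain a further factor $\ell$. The proof of iv) converts an arbitrary point set with many halving lines into a data set with many local optima. Its replacement of a line by an evenly spaced bundle is borrowed from Tóth [14] and Nivasch [9].

Section 2 reduces the problem to the unit sphere, and Section 3 proves the upper bounds. Sections 4 and 5 contain the two constructions. Section 6 treats the $\nu$-SVC, and Section 7 records what remains open. Implicit constants may depend on $n$.

## 2 The CGS Problem on the Unit Sphere

In Section 2.1 we eliminate all variables except $w$ and define the quantities to be counted. In Section 2.2 we show how to build data sets from affine functions.

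### 2.1 Locally Optimal Normals

For a list $\xi$ of $K$ real numbers and $0<\kappa\le K$, let

$$
T_\kappa(\xi):=\max\Big\{\sum_i\lambda_i\xi_i\ \Big|\ 0\le\lambda_i\le1,\ \sum_i\lambda_i=\kappa\Big\}
=\min_\alpha\Big\{\kappa\alpha+\sum_i[\xi_i-\alpha]^+\Big\}. \tag{1}
$$

This is the sum of the $\kappa$ largest entries, interpolated linearly in $\kappa$. We call the $\lambda_i$ *multipliers*. Note that

$$T_\kappa(\xi)=\sum_i[\xi_i]^+\quad\text{if at most $\kappa$ entries are positive and at least $\kappa$ are nonnegative.}\tag{2}$$

Put

$$a^i:=-y^ix^i,\qquad \kappa_+:=\frac{(1-\beta)\ell_+}{2\pi},\qquad\kappa_-:=\frac{(1-\beta)\ell_-}{2(1-\pi)}.$$

Assumption 2.1 of [7] says that $0<\kappa_\pm\le\ell_\pm$. We call such parameters $(\beta,\pi)$ *admissible*. Substitute $\alpha_\pm=\alpha\pm b$ and use (1). The minimum of the objective of $(\mathrm Q(\beta))$ for fixed $w$ is then

$$
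\psi(w)=\frac{T_{\kappa_+}\big((\langle a^i,w\rangle)_{i\in I^+}\big)}{2\kappa_+}
+\frac{T_{\kappa_-}\big((\langle a^i,w\rangle)_{i\in I^-}\big)}{2\kappa_-}.
$$

The eliminated variables solve a linear program whose right-hand side depends linearly on $w$, so their optimal set varies continuously with $w$. Hence the normals of the local optima of $(\mathrm Q(\beta))$ are exactly the local minimizers of $\psi$ on the unit sphere.

For a data set $D$, let $\mathcal L(D,\beta,\pi)$ be the set of these local minimizers that satisfy $\psi(w)>0$. We take it to be empty for inadmissible parameters. When the optimal value is positive, it contains every local minimizer. Define

$$L(D,\beta,\pi):=|\mathcal L(D,\beta,\pi)|,\qquad P(D,\pi):=\Big|\bigcup_\beta\mathcal L(D,\beta,\pi)\Big|.$$

**Lemma 2.1** *If $w\in\mathcal L(D,\beta,\pi)$, there is no two-dimensional subspace containing $w$ on which $\psi$ is linear near $w$. Moreover, $L$ and $P$ are finite and, for fixed parameters, do not decrease under a sufficiently small perturbation of the data points.*

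**Proof.** On the unit circle of such a subspace, $\psi$ would have the form $\psi(w)\cos\theta+c\sin\theta$ near $w$. The mean of its values at $\pm\theta$ would be $\psi(w)\cos\theta<\psi(w)$, a contradiction.

The hyperplanes $(a^i-a^j)^\perp$, for $a^i\ne a^j$, divide $\mathbb R^n$ into finitely many relatively open cones. On each cone, $\psi$ is linear for all parameters. Thus $w$ lies in a one-dimensional cone, which proves finiteness.

A local minimizer that is not strict is a limit of other local minimizers of the same value. Hence all members of $\mathcal L$ are strict. A small perturbation of the data leaves a local minimizer of positive value near each of them. □

### 2.2 Data Sets Built from Affine Functions

Write $d:=n-1$ and $C(\rho):=[-\rho,\rho]^d$. For $\varepsilon>0$ and $s\in\mathbb R^d$, let

$$N_\varepsilon(s):=\sqrt{1+\varepsilon^2\|s\|^2},\qquad w(s):=(\varepsilon s,1)/N_\varepsilon(s).$$

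For two finite lists $F,G$ of affine functions on $\mathbb R^d$, with repetitions allowed, put

$$\Psi(s):=\frac{T_{\kappa_+}(F(s))}{2\kappa_+}+\frac{T_{\kappa_-}(G(s))}{2\kappa_-}.$$

**Lemma 2.2** *Let $\ell_+\ge|F|+2d$, $\ell_-\ge|G|$ and $\varepsilon,\rho,H>0$. There is a data set with class sizes $\ell_\pm$ for which the following hold whenever $1\le\kappa_+\le|F|$ and $0<\kappa_-\le|G|$.*

1. *$\psi(w(s))\ge\Psi(s)/N_\varepsilon(s)$ for all $s$, with equality on $C(\rho)$.*
2. *$\psi(w)\ge H$ for every unit vector $w$ that is not of the form $w(s)$ with $s\in C(\rho+2)$.*

**Proof.** We specify the vectors $a^i$. Represent $f\in F$ in $I^+$, and $f\in G$ in $I^-$, by $a=(\nabla f/\varepsilon,f(0))$. Then $\langle a,w(s)\rangle=f(s)/N_\varepsilon(s)$.

Add to $I^+$ the $2d$ extra vectors $M(\pm e_j,-\varepsilon(\rho+1))$, $j=1,\dots,d$, and fill both classes to the required sizes with copies of them. Additional entries cannot decrease $T_\kappa$. For large $M$, the extra entries are smaller than all others when $s\in C(\rho)$. This proves 1.

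The vectors $w=(w',w_n)$ in 2 belong to the compact subset of the sphere where $\|w'\|_\infty\ge\varepsilon(\rho+2)w_n$. On this subset, $\|w'\|_\infty-\varepsilon(\rho+1)w_n$ is positive, and therefore at least some $c>0$. So some extra entry of $I^+$ is at least $Mc$. Give it multiplier 1, and place the remaining mass on $F$ and $G$. We obtain $\psi(w)\ge Mc/(2|F|)-c'$ with $c'$ independent of $M$, which proves 2. □

## 3 Upper Bounds

We first associate a combinatorial object with each local optimum, and then count these objects.

### 3.1 Corners and $k$-Facets

Consider a point set in $\mathbb R^q$ with no $q+1$ points on a hyperplane. A *$k$-facet* is an oriented hyperplane through $q$ of the points that has exactly $k$ points strictly on its positive side. Let $h_q(\ell)$ be the largest number of $k$-facets, over all $k$ and all such sets of at most $\ell$ points. Clearly $h_1(\ell)=2$. We use the following results, for fixed $q$.

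- ▷ A set of $\ell$ points has $O(\ell^{\lfloor q/2\rfloor}(k+1)^{\lceil q/2\rceil})$ $j$-facets with $j\le k$ in total [3].
- ▷ $h_2(\ell)=O(\ell^{4/3})$ [4], $h_3(\ell)=O(\ell^{5/2})$ [12], and $h_q(\ell)=O(\ell^{q-c_q})$ for some $c_q>0$ [1, 15].
- ▷ $h_2(\ell)\ge\ell e^{c_0\sqrt{\log\ell}}$ for some $c_0>0$ and all large $\ell$ [14].

The *$k$-set conjecture* is the statement $h_q(\ell)\le\ell^{q-1+o(1)}$. The case $q=2$ is the *halving-line conjecture* of [5].

For nonempty $A\subset I^+$ and $B\subset I^-$, consider the $|A|+|B|-2$ linear equations in $w$ which say that

$$\langle a^i,w\rangle\ \text{ is constant on $A$ and constant on $B$.}\tag{3}$$

The data are in *general position* if these equations are independent whenever $|A|+|B|\le n+2$. Such data are dense.

For data in general position, a *corner* is a triple $(A,B,w)$ with $|A|+|B|=n+1$ and $w$ a unit solution of (3). Let $\alpha_+$ and $\alpha_-$ be the two constants in (3). No further index of $I^\pm$ has $\langle a^i,w\rangle=\alpha_\pm$. Let $j_\pm$ be the number of $i\in I^\pm$ with $\langle a^i,w\rangle>\alpha_\pm$. The corner is *active* at $(\beta,\pi)$ if

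$$j_+<\kappa_+\le j_++|A|,\qquad j_-<\kappa_-\le j_-+|B|.\tag{4}$$

**Lemma 3.1** *For data in general position, every $w\in\mathcal L(D,\beta,\pi)$ belongs to a corner that is active at $(\beta,\pi)$.*

**Proof.** Let $A$ consist of the indices attaining the $\lceil\kappa_+\rceil$-th largest value of $\langle a^i,w\rangle$ in $I^+$. Define $B$ in the same way from $I^-$. Then (4) holds, and $\psi$ is linear near $w$ on the subspace (3). Lemma 2.1 gives $|A|+|B|\ge n+1$. General position and $w\ne0$ give the reverse inequality. □

### 3.2 Counting the Active Corners

By Lemma 2.1, together with Fatou's lemma for the integrals, it suffices to prove the next two theorems for data in general position.

**Theorem 3.2** *Every data set $D$ of at most $\ell$ points in $\mathbb R^n$ satisfies*

$$\int_0^1P(D,\pi)\,d\pi=O(\ell^n),\qquad\int_0^1\!\!\int_0^1L(D,\beta,\pi)\,d\beta\,d\pi=O(\ell^{n-1}).$$

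**Proof.** Repeating every point of the smaller class the same number of times does not change $\psi$. We do this before perturbing the data. At the cost of doubling the size, we may then assume that $\ell=\ell_++\ell_-$ and $c:=\ell_-/\ell_+\in[1/2,2]$.

We have $\pi=\kappa_-/(\kappa_-+c\kappa_+)$. The absolute values of the two partial derivatives of this expression sum to at most $2/(\kappa_++\kappa_-)$. For a given corner, put $j:=j_++j_-$. By (4), the priors at which the corner is active for some $\beta$ form a set of measure at most $\min\{1,2n/j\}$.

Lift the data to the points $(a^i,y^i)\in\mathbb R^{n+1}$. The corner defines the oriented hyperplane $\langle a,w\rangle-yb-\alpha=0$, where $\alpha\pm b=\alpha_\pm$. This hyperplane contains exactly $n+1$ lifted points, which are affinely independent, and it has $j$ points on its positive side. It therefore yields a $j$-facet of any sufficiently small generic perturbation of the lifted set.

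By [3], there are $O(\ell^{\lfloor(n+1)/2\rfloor}k^{\lceil(n+1)/2\rceil})$ corners with $j<k$. Hence the number of corners active for some $\beta$ has integral over $\pi$ at most

$$\sum_{k=1,2,4,\dots;\ k\le2\ell}O\big(\ell^{\lfloor(n+1)/2\rfloor}k^{\lceil(n+1)/2\rceil-1}\big)=O(\ell^n).$$

Here we used $\lceil(n+1)/2\rceil\ge2$. Lemma 3.1 gives the first bound.

For fixed $\pi$, a corner is active only on an interval of $\beta$ of length at most $2n/\ell_+\le6n/\ell$. This gives the second bound. □

Define

$$U_n(\ell):=\sum_{q=1}^{\lceil n/2\rceil}\ell^{\,n+1-q}h_q(\ell).$$

Then $U_2(\ell)=2\ell^2$. Also $U_n(\ell)$ is $O(\ell^{n+1/3})$ for $n=3,4$, it is $O(\ell^{n+1/2})$ for $n=5,6$, and it is $o(\ell^{n+1})$ for all $n$. The $k$-set conjecture implies $U_n(\ell)=\ell^{n+o(1)}$.

**Theorem 3.3** *Let $D$ have at most $\ell$ points in $\mathbb R^n$.*

1. *For equal weights, $P(D,\pi)=O(U_n(\ell))$. In general position, the same bound holds for the number of corners that are active for some $\beta$.*
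2. *If $n=2$, then $L(D,\beta,\pi)\le4h_2(\ell)$ for all $(\beta,\pi)$.*

**Proof.** 1. Equal weights give $\kappa_+=\kappa_-$, so active corners satisfy $|j_+-j_-|\le n$. By symmetry, we need only count those with $q:=|A|\le|B|$. Then $q\le\lceil n/2\rceil$.

Fix $B$, in at most $\ell^{n+1-q}$ ways, and fix $i_0\in B$. The vectors $w$ for which $\langle a^i,w\rangle$ is constant on $B$ form a subspace $W$ of dimension $q$. Project the following points orthogonally to $W$, where $M$ is large:

$$a^i\quad(i\in I^+),\qquad M(a^{i_0}-a^i)\quad(i\in I^-\setminus B).$$

For a corner $(A,B,w)$, the projections of the points of $A$ span a hyperplane of $W$ with normal $w$. It contains no other projected point. The number of points on its positive side is

$$j_++(\ell_--|B|-j_-),$$

which takes at most $2n+1$ values. After a small generic perturbation of the projected points, we see that there are at most $(2n+1)h_q(\ell)$ such corners. Summing over $B$ and $q$ proves 1.

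2\. One of $A,B$ has two elements. By (4), $w$ is the normal of a $j$-facet of the corresponding class, with $j\in\{\lceil\kappa_\pm\rceil-2,\lceil\kappa_\pm\rceil-1\}$. □

## 4 A Long Path of Global Optima

In this section we show that the first bound of Theorem 3.2 is attained, even when only unique global optima are counted.

**Theorem 4.1** *Let $n\ge2$, let $\ell\ge40n$ be even, and put $m:=\lfloor\ell/(20n)\rfloor$. There is a data set in $\mathbb R^n$ with $\ell_+=\ell_-=\ell/2$ and the following property. For every $\pi\in[1/3,2/3]$, at least $m^n$ distinct unit vectors are each the unique optimal normal of $(\mathrm Q(\beta))$ on an open interval of $\beta$, and the optimal value is positive on these intervals.*

*There is also such a data set with "negative" in place of "positive".*

### 4.1 The Construction

Put $\eta:=1/(4m+4)$, $\omega_i:=(\eta/m)^{i-1}$ and $s_{d+1}:=0$. The list $F$ consists of the $9dm$ functions

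$$
\begin{aligned}
f_{i,t}(s)&:=\omega_i\big(s_i-t+(-1)^t\eta s_{i+1}\big), &&1\le i\le d,\quad1\le t\le m,\\
c_k&:=-k\omega_d/(32dm), &&1\le k\le8dm.
\end{aligned}
$$

The list $G$ consists of

$$g_t(s):=2m(-1)^ts_1-4m(m+1)t,\qquad1\le t\le4dm.$$

As $\kappa_-$ grows, the slope contributed by $G$ oscillates. Each row $f_{i,1},\dots,f_{i,m}$ converts one sweep of the slope in $s_i$ into $m$ sweeps in $s_{i+1}$. The constants $c_k$ make different oscillations visit different points.

For $\mathbf t=(t_1,\dots,t_d)\in\{1,\dots,m\}^d$ and $1\le k\le 8dm$, let $s(\mathbf t,k)$ solve the nonsingular triangular system

$$f_{i,t_i}(s)=c_k,\qquad i=1,\dots,d.\tag{5}$$

Since $|c_k|\le\omega_i/4$, backward induction gives $|s_i-t_i|<1/2$. Thus $s(\mathbf t,k)\in C(m+1)$. These points are all distinct, because rounding recovers $\mathbf t$, and then $s_d$ determines $k$. At $s(\mathbf t,k)$ we have $2\eta|s_{i+1}|<1$ and $|s_1|<m+1$, so

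$$f_{i,t}>c_k\ \ (t<t_i),\qquad f_{i,t}<c_k\ \ (t>t_i),\qquad g_1>g_2>\cdots.\tag{6}$$

**Lemma 4.2** *There is $c>0$, depending only on $d$ and $m$, with the following property. For every $\pi\in[1/3,2/3]$, at least $m^n$ of the points $s^*=s(\mathbf t,k)$ satisfy*

$$\Psi(s)\ge\Psi(s^*)+c\|s-s^*\|\quad\text{for all }s\in\mathbb R^d\tag{7}$$

*on an open interval of $\beta$, on which $1\le\kappa_+\le|F|$ and $0<\kappa_-\le|G|$.*

**Proof.** Let $r:=\kappa_+/\kappa_-=(1-\pi)/\pi\in[1/2,2]$. Then

$$2\kappa_+\Psi=T_{\kappa_+}(F)+rT_{\kappa_-}(G).$$

Put $\lambda_t(v):=\min\{1,[v-t+1]^+\}$, and let $\zeta(v)$ be the distance from $v$ to $2\mathbb Z$. For an integer $K$ and $0\le v\le K$,

$$\sum_{t=1}^K\lambda_t(v)=v,\qquad\sum_{t=1}^K(-1)^t\lambda_t(v)=-\zeta(v).\tag{8}$$

*Choice of parameters.* Fix $\mathbf t$. Given $v_d\in(t_d-1,t_d)$, define $v_i\in(t_i-1,t_i)$ for $i=d-1,\dots,1$ by

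$$m\,\zeta(v_i)=v_{i+1}.$$

For each integer $j$ with $dm\le j<2dm$, choose $\beta$ so that

$$\kappa_-=2j+\frac{v_1}{2rm},\qquad\kappa_+=2rj+\frac{v_1}{2m},$$

and put $u_j:=\kappa_+-\sum_iv_i$. Then $1\le\kappa_+<8dm$, $0<\kappa_-<4dm$ and $0<u_j<8dm$.

Each $v_i$ is an affine function of $v_d$ with slope $\pm m^{i-d}$. Each $u_j$ is also affine in $v_d$. Its slope does not depend on $r$, and has absolute value at least $1-\sum_{e=1}^dm^{-e}>0$.

Consequently, the values $v_d$ for which some $v_i$ or $u_j$ is within $\theta$ of an integer have measure at most $C\theta$, where $C$ depends only on $d$ and $m$. Fix $\theta>0$ with $C\theta<1$. There is then an open interval of $v_d$ on which all $v_i$ and $u_j$ stay farther than $\theta$ from the integers. For each $j$, it gives an open interval of $\beta$ on which $k:=\lceil u_j\rceil$ is constant.

*Optimality.* In (1), give $f_{i,t}$ the multiplier $\lambda_t(v_i)$, give $c_t$ the multiplier $\lambda_t(u_j)$, and give $g_t$ the multiplier $\lambda_t(\kappa_-)$. These are feasible by (8). They yield an affine lower bound $E(s)$ for $2\kappa_+\Psi(s)$, and (8) gives

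$$\frac{\partial E}{\partial s_1}=v_1-2rm\,\zeta(\kappa_-)=0,\qquad
\frac{\partial E}{\partial s_{i+1}}=\omega_{i+1}v_{i+1}-\omega_i\eta\,\zeta(v_i)=0.$$

So $E$ is constant. By (5) and (6), the multipliers are optimal at $s^*=s(\mathbf t,k)$. Hence $E=2\kappa_+\Psi(s^*)$.

The multipliers of $f_{i,t_i}$ and $c_k$ lie in $(\theta,1-\theta)$, so mass $\theta$ can be moved between them in either direction. Therefore

$$2\kappa_+\big(\Psi(s)-\Psi(s^*)\big)\ge\theta\max_i|f_{i,t_i}(s)-c_k|.$$

The maximum is one of finitely many norms of $s-s^*$, and $\kappa_+<8dm$. This proves (7).

*Counting.* Since $u_{j+1}-u_j=2r\ge1$, different $j$ give different $k$. We obtain $m^d\cdot dm\ge m^n$ distinct points. □

### 4.2 Passage to the Sphere

**Proof of Theorem 4.1.** Let $R$ bound the absolute values of all functions of $F$ and $G$ on $C(m+3)$. Then $|\Psi|\le R$ there. Add $R+1$ to all the functions for the positive case, or subtract $R+1$ for the negative case. This preserves (7). On $C(m+3)$, the function $\Psi$ now has the required sign, and $|\Psi|\le2R+1$.

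Apply Lemma 2.2 with $\rho=m+1$, $H=2R+2$ and $\varepsilon<c/(2R+1)$. The class sizes suffice because $9dm+2d\le\ell/2$.

Take $s^*$ and $\beta$ from Lemma 4.2, and put $\mu:=\psi(w(s^*))=\Psi(s^*)/N_\varepsilon(s^*)$. The function $N_\varepsilon$ is $\varepsilon$-Lipschitz. So, for $s\neq s^*$,

$$\Psi(s)-\mu N_\varepsilon(s)\ge(c-|\mu|\varepsilon)\|s-s^*\|>0.$$

Thus $\psi(w(s))>\mu$. All remaining unit vectors have $\psi\ge H>\mu$. Hence $w(s^*)$ is the unique global minimizer, and its value has the required sign. □

It follows that the maximum of $\int_0^1P(D,\pi)\,d\pi$ over data sets of at most $\ell$ points is $\Theta(\ell^n)$. For equal weights and $n=2$, the maximum of $P$ itself is $\Theta(\ell^2)$.

## 5 Many Local Optima at One Confidence Level

Section 4 made the curvature of the sphere negligible. Here we match it against the kinks of $\Psi$. Section 5.1 attains the second bound of Theorem 3.2, and Section 5.2 shows that a prescribed $\beta$ can be worse than this average.

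### 5.1 Matching the Curvature

A *hinge* is a function $[g]^+$ with $g$ affine.

**Lemma 5.1** *Let $F$ be a list of affine functions on $\mathbb R^d$, and let $\Gamma$ be a linear function plus $J$ hinges. Let $K$ be an integer, and let*

$$\ell_+=\ell_-\ge\max\{|F|+2d,\ J+1+K\}.$$

*Let $\Omega$ be a set of parameters $(\beta,\pi)$ on which $1\le\kappa_+\le|F|$ and $J+1\le\kappa_-\le K$. Suppose that $\Phi:=(\kappa_-/\kappa_+)T_{\kappa_+}(F)$ is the same function throughout $\Omega$, and that*

$$\Phi(s)+\Gamma(s)-\|s\|^2/2\tag{9}$$

*has $X$ strict local minimizers. Then some data set with these class sizes has positive optimal value and $L\ge X$ throughout $\Omega$.*

**Proof.** Choose $\rho$ so that the $X$ minimizers are interior to $C(\rho)$. Let $G$ consist of the $J$ affine functions defining the hinges, the linear part of $\Gamma$ plus $\varepsilon^{-2}$, and $K$ zero functions. For small $\varepsilon$, (2) gives

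$$2\kappa_-\Psi=\varepsilon^{-2}+\Phi+\Gamma>0\quad\text{on }C(\rho+2).$$

As $\varepsilon\to0$, the function $(\varepsilon^{-2}+\Phi+\Gamma)/N_\varepsilon-\varepsilon^{-2}$ converges uniformly on $C(\rho)$ to (9). For small $\varepsilon$, it therefore has a local minimizer near each of the $X$ points. Now apply Lemma 2.2 with $H=1$. □

For a positive integer $Z$, define

$$\gamma_Z(x):=\frac x2+\sum_{t=1}^Z[x-t]^+.$$

At $x=1,\dots,Z$, the function $\gamma_Z(x)-x^2/2$ has left derivative $-1/2$ and right derivative $1/2$. These points are thus strict local minimizers.

**Proposition 5.2** *For all large even $\ell$, some data set of $\ell$ points in $\mathbb R^n$ has positive optimal value and $L\ge\lfloor\ell/(20n)\rfloor^{n-1}$ for all $\beta\in[1/2,3/4]$ and $\pi\in[1/3,2/3]$.*

**Proof.** With $\ell_\pm=\ell/2$, these parameters give $3\ell/32\le\kappa_\pm\le3\ell/8$. Put $K=\lceil3\ell/8\rceil$ and $Z=\lfloor\ell/(20n)\rfloor$. Apply Lemma 5.1 with $F$ consisting of $K$ zero functions and $\Gamma(s)=\sum_{i=1}^d\gamma_Z(s_i)$. □

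### 5.2 From Halving Lines to Local Optima

A planar set with many $k$-facets gives a function $T_\kappa$ with many kinks. A kink is a local minimizer of (9) only if the slope there changes sign. Correcting the slope at each kink separately would cost one data point per kink, and would give only linearly many local optima.

We instead replace a kink by a run of $Q$ kinks that one correction can serve. For this, the spacing of the run must match the size of its slope jumps. The jumps can have widely different sizes, and the following form of the standard argument of charging the smaller side controls them. We write $\lg=\log_2$.

**Lemma 5.3** *Given at most $m$ distinct reals $\sigma_i$, one can assign to each $i$ a set $E_i$ of at most $\lg m$ positive numbers with the following property. For every $i\ne j$, some $g\in E_i\cup E_j$ satisfies $g\le|\sigma_i-\sigma_j|\le mg$.*

**Proof.** Split the ordered set at a largest gap, of length $g$. Insert $g$ into $E_i$ for every $i$ in the smaller part, breaking ties arbitrarily, and recurse on both parts. An index lies in the smaller part at most $\lg m$ times. The split that separates $i$ from $j$ supplies the required $g$. □

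**Theorem 5.4** *Let $\beta\in(0,1)$, let $\ell$ be even, and put $Z:=\lfloor\min\{\beta,1-\beta\}\,\ell/(4n)\rfloor$. Let $Q\ge1$ and $m\ge2$ be integers with $(Q+1)m\le Z$. There is a data set $D$ in $\mathbb R^n$ with $\ell_+=\ell_-=\ell/2$ such that, for equal weights, $(\mathrm Q(\beta))$ has positive optimal value and*

$$L(D,\beta,1/2)\ \ge\ Z^{n-2}\min\Big\{QZ,\ \frac{h_2(m)}{40\lg^2m}\Big\}.$$

**Proof.** Put $\kappa:=\kappa_\pm=(1-\beta)\ell/2$. Steps 1 to 4 use a single variable $s$.

*Step 1: crossings.* Take at most $m$ planar points $(\sigma_i,\tau_i)$ that have $h_2(m)$ $k$-facets for some $k$. After a small perturbation and a rotation, we may assume that:

- ▷ the $\sigma_i$ are distinct;
- ▷ no two lines spanned by the points are parallel;
- ▷ at least half of the $k$-facets have a normal pointing upward.

An upward $k$-facet $e=\{i,j\}$ has a normal $(s_e,1)$. The lines $\sigma_is+\tau_i$ and $\sigma_js+\tau_j$ cross at $s=s_e$. Exactly $k$ of the other lines pass strictly above this crossing, and the rest pass strictly below. There are at least $h_2(m)/2$ such crossings, and their abscissas $s_e$ are distinct.

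*Step 2: one scale for each line.* We choose numbers $\delta_i\ge0$. Call a crossing *good* if its indices can be named $i,j$ so that

$$\delta_j=0,\qquad\delta_i\le|\sigma_i-\sigma_j|\le\Big(1+\frac1{4Q}\Big)\delta_i.\tag{10}$$

An interval $[g,mg]$ is covered by $\lceil4Q\lg m\rceil\le5Q\lg m$ intervals whose endpoints have ratio $1+1/(4Q)$. Cover $[g,mg]$ in this way for each $g$ in the set $E_i$ of Lemma 5.3. Index $i$ then has at most $5Q\lg^2m$ left endpoints.

Independently for each $i$, put $\delta_i=0$ with probability $1/2$. Otherwise let $\delta_i$ be one of its left endpoints, chosen uniformly, or 0 if it has none. Each crossing is good with probability at least $1/(20Q\lg^2m)$. So some choice has at least $h_2(m)/(40Q\lg^2m)$ good crossings. Fix this choice, and select $Y$ good crossings with

$$\min\Big\{Z,\frac{h_2(m)}{40Q\lg^2m}\Big\}\le Y\le Z.\tag{11}$$

*Step 3: bundles.* Let $\Lambda$ be large. Put into $F$, for each $i$, the $Q+1$ lines

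$$\sigma_is+\Lambda\tau_i-t\delta_i^2,\qquad t=1,\dots,Q+1.$$

For a selected crossing $e$, with $i,j$ as in (10), write

$$\delta:=|\sigma_i-\sigma_j|,\qquad\Delta:=\delta_i^2/\delta,\qquad u:=\operatorname{sign}(\sigma_i-\sigma_j)\,(s-\Lambda s_e).$$

The *window* of $e$ is the interval $0<u<(Q+1)\Delta$. Its length does not depend on $\Lambda$. For large $\Lambda$, the windows have disjoint closures. Also, on the window of $e$, exactly $k$ entire bundles lie above bundles $i$ and $j$, and the other bundles lie below them.

Complete $F$ with $\lfloor\kappa\rfloor-k(Q+1)-Q$ constant functions that exceed all bundles on all windows. This number is nonnegative because $k\le m-2$ and $\kappa\ge Z$.

On the window of $e$, the mass left for bundles $i$ and $j$ in (1) lies in $[Q,Q+1)$. The $Q+1$ lines of bundle $j$ coincide. The lines of bundle $i$ exceed them by $\delta(u-t\Delta)$, and at most $Q$ of these differences are positive. By (2), on this window,

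$$T_\kappa(F(s))=A_e(s)+\delta\sum_{t=1}^Q[u-t\Delta]^+,$$

where $A_e$ is affine and its slope does not depend on $\Lambda$.

*Step 4: one correction for each window.* We seek a function $\Gamma_1$ that is affine on each window and such that $T_\kappa(F(s))+\Gamma_1(s)-s^2/2$ equals there, up to an additive constant,

$$\delta\sum_{t=1}^Q[u-t\Delta]^++\frac{\delta u}4-\frac{u^2}2.\tag{12}$$

The slope required of $\Gamma_1$ on the window of $e$ is $\Lambda s_e$ plus a number independent of $\Lambda$. For large $\Lambda$, these slopes increase from left to right. Thus $\Gamma_1$ can be taken to be a linear function plus $Y-1$ hinges, with one kink between each two consecutive windows.

By (10), $0\le\delta-\Delta\le\delta/(2Q)$. At $u=t\Delta$, $1\le t\le Q$, the left and right derivatives of (12) are

$$t(\delta-\Delta)-\tfrac34\delta<0\qquad\text{and}\qquad t(\delta-\Delta)+\tfrac14\delta>0.$$

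Each window therefore contains $Q$ strict local minimizers.

*Step 5: the data set.* Regard $F$ and $\Gamma_1$ as functions of the first coordinate of $s\in\mathbb R^d$, and put

$$\Gamma(s):=\Gamma_1(s_1)+\sum_{i=2}^d\gamma_Z(s_i).$$

The function (9) is separable and has at least $QYZ^{n-2}$ strict local minimizers. We have

$$J+1\le dZ\le\kappa,\qquad\kappa\le|F|\le\kappa+Z,\qquad\ell/2-\kappa=\beta\ell/2\ge2nZ.$$

So Lemma 5.1 applies with $K=\lceil\kappa\rceil$ and $\Omega=\{(\beta,1/2)\}$. The bound follows from (11). □

Let $L_n(\ell,\beta)$ be the maximum of $L$, under equal weights, over data sets of at most $\ell$ points in $\mathbb R^n$.

**Corollary 5.5** *There is an absolute constant $c>0$ such that, for every fixed $n\ge2$ and $\beta\in(0,1)$ and all large $\ell$,*

$$L_n(\ell,\beta)\ge\ell^{n-1}e^{c\sqrt{\log\ell}}.$$

**Proof.** Let $c_0$ be the constant in Tóth's bound. Take $Q=\lceil e^{(c_0/3)\sqrt{\log Z}}\rceil$ and $m=\lfloor Z/(Q+1)\rfloor$. For large $Z$,

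$$\frac{h_2(m)}{40\lg^2m}\ge Ze^{(2c_0/3-o(1))\sqrt{\log Z}}\ge QZ.$$

Theorem 5.4 gives $QZ^{n-1}$ local optima, and $Z$ is proportional to $\ell$ up to rounding. Any $c<c_0/3$ works. □

**Corollary 5.6** *Fix $\beta\in(0,1)$. Then $L_2(\ell,\beta)=\ell^{1+o(1)}$ if and only if the halving-line conjecture holds.*

**Proof.** If the conjecture holds, use Theorem 3.3 and Corollary 5.5. If it fails, then $h_2(m)\ge m^{1+\gamma}$ for some $\gamma>0$ and infinitely many $m$. For these $m$, take $Q=\lceil m^{\gamma/2}\rceil$ and the least even $\ell$ with $Z\ge(Q+1)m$. Then $\ell$ has order $m^{1+\gamma/2}$, and Theorem 5.4 gives

$$L_2(\ell,\beta)\ge\frac{m^{1+\gamma}}{40\lg^2m}=\ell^{\,1+\gamma/(2+\gamma)-o(1)}.\qquad\square$$

## 6 Relation to the ν-Support Vector Classification

In this section the weights are equal. When the optimal value is negative, the optimal normal can move continuously with $\beta$. We therefore measure the length of the path by counting partitions of the data.

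For an optimal normal $w$, let $\alpha_\pm$ be the $\lceil\kappa_\pm\rceil$-th largest value of $\langle a^i,w\rangle$ on $I^\pm$. These thresholds attain the minimum in (1). The *pattern* at $\beta$ is the vector of signs of $\langle a^i,w\rangle-\alpha_\pm$, $i\in I^\pm$. It divides the data into margin errors, points on the margin, and the remaining points.

**Theorem 6.1** *Consider data sets of at most $\ell$ points in general position in $\mathbb R^n$, with equal weights. The largest number of patterns that occur in the $\nu$-SVC range, that is, at values of $\beta$ with negative optimal value, is $\Omega(\ell^n)$ and $O(U_n(\ell))$. In particular, it is $\Theta(\ell^2)$ in the plane.*

**Proof.** For the upper bound, we may assume that there are at least $n+2$ points. Consider the vectors $(w,\alpha_+,\alpha_-)$ whose signs are those of a given pattern. Their closure is a nonzero polyhedral cone, and it is pointed by general position.

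On an extreme ray of this cone, exactly $n+1$ of the signs vanish, including at least one from each class. The ray thus gives a corner. Passing to the ray only changes signs to zero, so the corner satisfies (4) at the same $\beta$. Each corner arises from at most $3^{n+1}$ patterns, and Theorem 3.3 applies.

For the lower bound, take the negative case of Theorem 4.1 with $\pi=1/2$. Fix one value of $\beta$ for each of $m^n$ normals $w(s(\mathbf t,k))$, and perturb the data slightly into general position. At these values of $\beta$, the optimal value stays negative, and the optimal normal moves arbitrarily little.

Before the perturbation, the threshold $\alpha_+$ is attained by the point representing $c_k$. The strict inequalities in (6) persist, as do those among the constants. So the number of positive signs in row $i$ is $t_i-1$ or $t_i$, and the number among the constants is $k-1$ or $k$. One pattern can therefore arise from at most $2^n$ pairs $(\mathbf t,k)$. At least $(m/2)^n$ patterns occur. □

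## 7 Concluding Remarks

Our examples limit the two improvements of [7] described in the introduction. In fixed dimension, a method that lists the optimal hyperplanes for all $\beta$ must output $\Omega(\ell^n)$ of them in the worst case. A method that lists the local optima at one prescribed $\beta$ must output at least $\ell^{n-1}e^{c\sqrt{\log\ell}}$ in the worst case. These are bounds on the size of exact output. They do not bound the time needed to find one optimum or an approximate path.

Two gaps remain for $n\ge3$. For equal weights, we have matched the exponent $n$ of the path only under the $k$-set conjecture, and we do not know whether $O(\ell^n)$ holds. For the number of local optima at a prescribed $\beta$, we have no upper bound that matches Corollary 5.5. In the plane, Corollary 5.6 shows that deciding whether this number is $\ell^{1+o(1)}$ amounts to settling the halving-line conjecture.
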